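# A Short Proof of the Finite Horizon Gittins Index Formula for Hidden Markov Model Bandits

Claude

*Autonomous unpublished manuscript*

**Consider a discounted bandit arm with finitely many hidden states, finitely many observations and nonnegative rewards. Krishnamurthy showed that the finite horizon approximation to its Gittins index can be read off the value vectors of an augmented two-action partially observed Markov decision process (POMDP). We give a short, self-contained proof of all four statements of that theorem. The retirement reward is kept as a variable, so that value iteration generates straight lines. An augmented value vector lists two points of such a line, and the index is the largest fixed point of the lines associated with continuing. The formula remains valid after exact pruning wherever the index lies in the range of retirement rewards encoded by the augmented POMDP. An example shows that this condition cannot be dropped.**

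## I. INTRODUCTION

A platform that switches on an active sensor gains information and risks being detected. Krishnamurthy [3] modelled the choice of which platform should radiate as a multi-armed bandit whose arms are hidden Markov models (HMMs). Scheduling then reduces to evaluating one Gittins index per platform, as a function of a probability vector. The main theorem of that paper [3, Theorem 2] expresses the finite horizon approximation to this function as the maximum of finitely many explicit ratios.

A finite-dimensional algorithm for HMM bandits was given earlier by Krishnamurthy and Evans [5]; see also [6] and [4, sec. 5.4]. The proof in [3] compares two value functions by induction. It passes the Bayesian filter through a Kronecker product and treats a fictitious state and a fictitious observation separately. It then invokes the theorem of Smallwood and Sondik [8] and solves for the retirement reward. We know of no shorter published proof of the full theorem.

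Our argument rests on three observations.

1) If the retirement reward $M$ is kept as a variable, each value vector of the original arm is a line $f+Mg$. A line associated with continuing has slope at most the discount factor. The index follows by solving one linear inequality per line, with no augmented model.

2) A line is determined by two of its points, and each value vector of the augmented POMDP lists two points of one of these lines. Equality of the two value functions is therefore linear interpolation. There is no need to compare the two filters or to evaluate the value function at the fictitious state.

3) The slope bound makes the denominators in the index formula positive. The last step of the proof in [3] needs this fact, but it is not verified there.

The ingredients are classical. The retirement problem, and the view of its value as an upper envelope of affine functions of $M$, go back to Whittle [9]. Identity (13) below is the backup step of Smallwood and Sondik [8]. Writing an index as a maximal ratio is due to Gittins [2]; see Niño-Mora [7] for a finite horizon version. Our contribution is the shorter derivation that comes from identifying the augmented vectors with lines. No result from these papers, or from [3], is assumed in the proofs.

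Section II states the model and Section III proves the theorem. Section IV treats pruned sets of vectors, and Section V gives an example.

## II. SINGLE-PLATFORM RETIREMENT PROBLEM

The theorem concerns one platform, so we omit the platform label. A prime denotes transpose, $\mathbf 1$ is the vector of ones and $e_i$ is the $i$th unit vector. Inequalities between vectors or matrices are entrywise.

### A. Platform Model

The platform has $n$ hidden states and $L$ observation symbols. A transition from $i$ to $j$ has probability $a_{ij}$, and it produces symbol $m$ with probability $b_{ijm}$. Let $D_m=(a_{ij}b_{ijm})_{i,j}$, which is the Hadamard product $B(m)\,\square\,A$ of [3]. We use only that

$$D_m\ge 0,\qquad \sum_{m=1}^L D_m\mathbf 1=\mathbf 1. \tag{1}$$

The reward vector $R\in\mathbb R^n$ is nonnegative and nonzero, as in [3]. The discount factor is $\beta\in(0,1)$. An information state $x$ is a point of the probability simplex $\mathcal X\subset\mathbb R^n$.

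### B. Value Iteration and Gittins Index

For a function $W$ on a probability simplex and a nonnegative square matrix $P$, write

$$(P*W)(y)=(\mathbf 1'P'y)\;W\!\left(\frac{P'y}{\mathbf 1'P'y}\right), \tag{2}$$

with the value $0$ when $P'y=0$. For a retirement reward $M\ge0$, put $V_{-1}=0$ and

$$V_k(x,M)=\max\Big\{M,\;R'x+\beta\sum_{m=1}^L\big(D_m*V_{k-1}(\cdot,M)\big)(x)\Big\},\qquad k\ge0. \tag{3}$$

This is [3, eq. (28)] with its initial condition $V_0=\max\{M,R'x\}$. The horizon $N$ index, called the near optimal Gittins index in [3], is

$$\gamma_N(x)=\min\{M\ge0: V_N(x,M)=M\}. \tag{4}$$

The proof below shows that this minimum exists.

### C. Augmented POMDP

Fix any $\bar M>0$. Split vectors in $\mathbb R^{2(n+1)}$ into blocks $\lambda(1),\dots,\lambda(4)$ of sizes $n,1,n,1$, and let $\Pi$ be the probability simplex of this space. For $0\le M\le\bar M$, the change of coordinates in [3] is

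$$\pi(x,M)=\Big[\tfrac{M}{\bar M}\,x',\;0,\;\big(1-\tfrac{M}{\bar M}\big)x',\;0\Big]'\in\Pi. \tag{5}$$

The actions are $\nu=1$ (continue) and $\nu=2$ (retire), and there are $L+1$ observation symbols. The rewards of [3, eqs. (31), (33)], and the Hadamard products of the observation and transition matrices defined there, are

$$\begin{aligned}
\bar R_1&=[R',0,R',0]', \qquad \bar R_2=[\bar M\mathbf 1',0,\mathbf 0',0]',\\[2pt]
\bar D_{\nu,m}&=\begin{cases}\operatorname{diag}(D_m,1,D_m,1)&\text{if }\nu=1\text{ and }m\le L,\\ \operatorname{diag}(0_{n\times n},1,0_{n\times n},1)&\text{otherwise.}\end{cases}
\end{aligned} \tag{6}$$

The value iteration [3, eq. (35)] reads $\bar V_{-1}=0$ and

$$\bar V_k=\max\{Q_k^1,Q_k^2\},\qquad Q_k^\nu(\pi)=\bar R_\nu'\pi+\beta\sum_{m=1}^{L+1}(\bar D_{\nu,m}*\bar V_{k-1})(\pi). \tag{7}$$

The usual off-line enumeration of value vectors starts from $\Lambda_{-1}=\{0\}$ and forms the finite sets

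$$\Lambda_k^\nu=\Big\{\bar R_\nu+\beta\sum_{m=1}^{L+1}\bar D_{\nu,m}\mu_m:\ \mu_1,\dots,\mu_{L+1}\in\Lambda_{k-1}\Big\},\qquad \Lambda_k=\Lambda_k^1\cup\Lambda_k^2. \tag{8}$$

## III. FINITE-DIMENSIONAL REPRESENTATION OF GITTINS INDEX

We now state and prove [3, Theorem 2].

**THEOREM 1** *For the model of Section II, every $\bar M>0$ and all integers $k,N\ge0$, the following hold.*

1) *$V_k(x,M)=\bar V_k(\pi(x,M))$ for all $x\in\mathcal X$ and $0\le M\le\bar M$.*

2) *$\bar V_k$ is piecewise linear and convex on all of $\Pi$, with*

$$\bar V_k(\pi)=\max_{\lambda\in\Lambda_k}\lambda'\pi. \tag{9}$$

3) *Exactly one vector of $\Lambda_k$ corresponds to retiring, namely $\lambda^{\rm ret}=[\bar M\mathbf 1',0,\mathbf 0',0]'$. Retiring is optimal at $\pi$ if and only if $\lambda^{\rm ret}$ attains the maximum in* (9). *Continuing is optimal if and only if some other vector attains it.*

4) *For every $x\in\mathcal X$,*

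$$\gamma_N(x)=\max_{\lambda\in\Lambda_N\setminus\{\lambda^{\rm ret}\}}\ \frac{\bar M\,\lambda(3)'x}{\bar M+(\lambda(3)-\lambda(1))'x}, \tag{10}$$

*and each denominator is at least $(1-\beta)\bar M$.*

**REMARK** In [3], $\bar M=\max_iR(i)$ and $M$ is confined to $[0,\bar M]$. Whenever the minimum in (4) exists under that restriction, it equals ours, so the theorem covers that setting. Section IV transfers the result to the smaller sets returned by exact POMDP solvers.

**PROOF** *Step 1: Value iteration generates lines.* A *line* is a map $\alpha(M)=f+Mg$ with $f,g\in\mathbb R^n$. Regard $R$ as a constant line, and let $\rho(M)=M\mathbf 1$. Starting from $\Gamma_{-1}=\{0\}$, define

$$C_k=\Big\{R+\beta\sum_{m=1}^LD_m\alpha_m:\ \alpha_1,\dots,\alpha_L\in\Gamma_{k-1}\Big\},\qquad \Gamma_k=C_k\cup\{\rho\}. \tag{11}$$

If every line in $\Gamma_{k-1}$ has $f\ge0$ and $g\le\mathbf 1$, then (1) gives

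$$f\ge0\quad\text{and}\quad g\le\beta\mathbf 1\qquad\text{for every line in }C_k. \tag{12}$$

Hence (12) holds for all $k\ge 0$.

Suppose that $W(y)=\max_{a\in F}a'y$ for a finite set $F$. The normalizing factor in (2) cancels, so $(P*W)(y)=\max_{a\in F}(Pa)'y$. This also holds when $P'y=0$. Maximizing each summand separately gives, for any vector $r$ and nonnegative matrices $P_m$,

$$r'y+\beta\sum_m(P_m*W)(y)=\max_{a_1,a_2,\ldots\in F}\Big(r+\beta\sum_mP_ma_m\Big)'y. \tag{13}$$

Applying (13) in (3) and (7), we obtain by induction on $k$

$$V_k(x,M)=\max_{\alpha\in\Gamma_k}\alpha(M)'x,\qquad Q_k^\nu(\pi)=\max_{\lambda\in\Lambda_k^\nu}\lambda'\pi. \tag{14}$$

This proves Statement 2.

*Step 2: An augmented vector lists two points of a line.* Put $\hat\alpha=[\alpha(\bar M)',0,\alpha(0)',0]'$. The map $\alpha\mapsto\hat\alpha$ is linear and injective. By (6),

$$\bar R_1=\hat R,\qquad \bar R_2=\hat\rho,\qquad \bar D_{\nu,m}\hat\alpha=\begin{cases}\widehat{D_m\alpha}&\text{if }\nu=1\text{ and }m\le L,\\ 0&\text{otherwise.}\end{cases} \tag{15}$$

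The map therefore carries recursion (11) into recursion (8):

$$\Lambda_k^1=\{\hat\alpha:\alpha\in C_k\},\qquad \Lambda_k^2=\{\hat\rho\}=\{\lambda^{\rm ret}\}.$$

These sets are disjoint, because $\rho\notin C_k$ by (12). Together with (14), this proves Statement 3. Linear interpolation gives

$$\hat\alpha'\pi(x,M)=\Big(\tfrac M{\bar M}\,\alpha(\bar M)+\big(1-\tfrac M{\bar M}\big)\alpha(0)\Big)'x=\alpha(M)'x. \tag{16}$$

Taking the maximum over $\alpha\in\Gamma_k$ proves Statement 1.

*Step 3: The index is the largest fixed point.* By (14), $V_N(x,M)=M$ if and only if $\alpha(M)'x\le M$ for every $\alpha\in C_N$. For such a line, (12) gives $f'x\ge0$ and $1-g'x\ge1-\beta>0$. Thus

$$\alpha(M)'x\le M\iff M\ge\frac{f'x}{1-g'x}, \tag{17}$$

and consequently

$$\gamma_N(x)=\max_{f+Mg\,\in\,C_N}\ \frac{f'x}{1-g'x}. \tag{18}$$

For $\lambda=\hat\alpha$ we have $\lambda(3)=f$ and $\lambda(3)-\lambda(1)=-\bar Mg$. Multiplying the numerator and denominator in (18) by $\bar M$ proves Statement 4. ∎

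**REMARKS**

1) *Computation without augmentation:* Formulas (11) and (18) compute the index without $\bar M$, the fictitious state or the fictitious observation. Step 2 is needed only to translate them into the coordinates of [3].

2) *Need for the slope bound:* A representation of the form (9) does not by itself imply (10). Adjoining the vector $[\bar M\mathbf 1',0,-\mathbf 1',0]'$, which is dominated by $\lambda^{\rm ret}$, leaves (9) unchanged. Yet its denominator in (10) is $-1$, and its ratio is $\bar M$ for every $x$.

3) *Normalization:* Equation (6) follows [3] as printed, where the observation probabilities associated with retirement do not sum to one. To normalize them, let symbol $L+1$ occur exactly when the next state is a retirement state. This changes only the columns of $\bar D_{\nu,m}$ that multiply the two zero blocks of $\hat\alpha$. So (15) and the whole proof hold for that version too.

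## IV. INDEX COMPUTATION FROM PRUNED SETS

Exact solvers such as incremental pruning [1] discard redundant vectors at each iteration. They return a subset $\Lambda\subseteq\Lambda_N$ with $\max_{\lambda\in\Lambda}\lambda'\pi=\bar V_N(\pi)$ for all $\pi\in\Pi$. We call any such subset *exact*.

**COROLLARY 1** *Let $\Lambda\subseteq\Lambda_N$ be exact.*

a) *Formula* (10) *holds with $\Lambda$ in place of $\Lambda_N$ at every $x$ for which $\gamma_N(x)\le\bar M$.*

b) *If $\bar M\ge\max_iR(i)/(1-\beta)$, then $\gamma_N(x)\le\bar M$ for every $x$. If in addition $R(i)<(1-\beta)\bar M$ for some $i$, then $\lambda^{\rm ret}\in\Lambda$.*

**PROOF** a) Choose $i$ with $R(i)>0$. At $\pi(e_i,0)$ the value is at least $R(i)$, while $\lambda^{\rm ret}$ gives $0$. So $\Lambda\setminus\{\lambda^{\rm ret}\}$ is nonempty. Let $c\ge0$ be the largest ratio in (10) over this set.

Recall that $V_N(x,M)\ge M$. For $M\in[0,\bar M]$, Statement 1, (16) and (17) then show that $V_N(x,M)=M$ if and only if $M\ge c$. Taking $M=\gamma_N(x)$ gives $c\le\gamma_N(x)\le\bar M$. Taking $M=c$ gives $\gamma_N(x)\le c$.

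b) Induction in (11), using (1), gives

$$\alpha(\bar M)\le R+\beta\bar M\mathbf 1\le\bar M\mathbf 1\qquad\text{for all }\alpha\in C_k.$$

Hence $V_N(x,\bar M)=\bar M$. If the second inequality is strict in coordinate $i$, then $\lambda^{\rm ret}$ is the only maximizer at $\pi(e_i,\bar M)$, so it belongs to $\Lambda$. ∎

Part a) covers every $x$ at which the index exists within the range $[0,\bar M]$ used in [3].

## V. NUMERICAL EXAMPLE

This example shows that the range condition in Corollary 1 is needed. Take $n=L=2$, $\beta=1/2$, $R=(1,0)'$, $D_1=\operatorname{diag}(1,0)$ and $D_2=\operatorname{diag}(0,1)$. The hidden state is constant, and one observation reveals it.

Let $N=1$ and $x=(q,1-q)'$. Since $\Gamma_0=\{R,\rho\}$, the set $C_1$ consists of four lines.

| $\alpha(M)'$ | Ratio in (18) | $\hat\alpha'$ for $\bar M=1$ |
|---|---|---|
| $(1+M/2,\ M/2)$ | $2q$ | $(3/2,\ 1/2,\ 0,\ 1,\ 0,\ 0)$ |
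| $(3/2,\ M/2)$ | $3q/(1+q)$ | $(3/2,\ 1/2,\ 0,\ 3/2,\ 0,\ 0)$ |
| $(1+M/2,\ 0)$ | $2q/(2-q)$ | $(3/2,\ 0,\ 0,\ 1,\ 0,\ 0)$ |
| $(3/2,\ 0)$ | $3q/2$ | $(3/2,\ 0,\ 0,\ 3/2,\ 0,\ 0)$ |

Therefore $\gamma_1(x)=\max\{2q,\ 3q/(1+q)\}$.

For $\bar M=\max_iR(i)=1$, the second vector dominates the other three, so it forms an exact set together with $\lambda^{\rm ret}$. The pruned formula returns $3q/(1+q)$. This is correct for $q\le1/2$, which is precisely where $\gamma_1(x)\le\bar M$, and it is too small for $q>1/2$.

For $\bar M=2$, Corollary 1 shows that every exact set gives the correct index for all $q$. In general, dividing the constant in [3, eq. (25)] by $1-\beta$ makes the pruned formula valid on the whole simplex.

## VI. CONCLUSION

The finite horizon index formula for an HMM bandit follows from keeping the retirement reward as a variable. Value iteration produces lines, the augmented POMDP stores two points of each line, and a bound on the slopes gives the index as a maximum of ratios. With the full set of vectors, the formula holds for every $\bar M>0$. With an exactly pruned set, it holds wherever the index is at most $\bar M$, and hence everywhere when $\bar M\ge\max_iR(i)/(1-\beta)$.
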